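# How Much Can Full Feedback Hurt Thompson Sampling? Tight Bounds for Influence Diagram Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Exact Thompson sampling is usually intractable in an influence diagram bandit with latent nodes. Yu et al. (2020) therefore use Thompson sampling with all nodes revealed as an upper bound on its reward. We show that this is not an upper bound, and determine how wrong it can be. We consider rewards in $[0,1]$, boundedly many actions and unknown parameters, and at most one sample of each parameter per round. Suppose that the $n$-step Bayes regret with latent nodes is at most $n^\lambda$, where $0\le\lambda\le1/2$. Up to logarithmic factors, the worst-case Bayes regret after revealing them is $n^{(1+\lambda)/3}$ for independent Beta priors, $n^{(2+\lambda)/5}$ for general independent priors, and $\sqrt n$ for arbitrary priors. The worst-case instances depend on $n$. Those for Beta and arbitrary priors have one latent node and satisfy both assumptions of the regret analysis of Yu et al.

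## 1. Introduction

Influence diagram bandits (Yu et al., 2020) describe semi-bandits, click models and rank-1 bandits in one graphical language. Their basic algorithm, $\mathtt{idTS}$, is exact Thompson sampling (Thompson, 1933). Latent nodes make its posterior intractable, so it is hard to tell how much an approximation loses against it.

Yu et al. (2020, Section 7) address this with a benchmark, $\mathtt{idTSfull}$, which is Thompson sampling with every latent node revealed. It is easy to simulate under independent Beta priors. They argue informally that the extra feedback should improve the reward. Such monotonicity holds for a Bayes-optimal policy, which can ignore data. Thompson sampling cannot ignore data. We ask what the regret $R_{\rm full}$ of $\mathtt{idTSfull}$ says about the regret $R$ of $\mathtt{idTS}$.

We make three contributions. They concern diagrams with rewards in $[0,1]$ in which each unknown parameter is sampled at most once per round. Here $\tilde O$ hides factors and additive terms that are polynomial in $\log n$ and the number of parameters.

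First, for independent Beta priors we prove $R_{\rm full}=\tilde O((nR)^{1/3})$, and match it with four actions and one latent node. A larger version of this example has $n+1$ parameters with uniform priors, $R=O(\log n)$ and $R_{\rm full}=\Omega(n)$.

Second, for general independent priors and $A$ actions we prove $R_{\rm full}=\tilde O((An^2R)^{1/5})$. One family of examples matches all three exponents.

Third, we show that no such comparison holds for dependent priors. There $R_{\rm full}$ can attain the regret bound of Yu et al., up to logarithmic factors, while $R\le1$.

## 2. Background

An *influence diagram* has decision nodes and binary chance nodes, arranged in a finite directed acyclic graph. An *action* sets all decision nodes, and there are $A$ actions. Given the action and its parents, each chance node is Bernoulli. Its mean is either a known constant or one of $D\ge1$ unknown parameters $\theta_1,\dots,\theta_D$. In the second case, the parameter is *used* and the node's value is a *sample* of it. Each chance node is either observed or latent.

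We make two standing restrictions.

- The reward is a function of the chance nodes with values in $[0,1]$.
- Under each action, each unknown parameter belongs to at most one node. In the terms of Yu et al., no action lists an item of unknown mean twice.

The expected reward $r(a,\theta)$ is then affine in each $\theta_i$.

In our examples, every decision chooses between two items with known means $0$ and $1$. The child of a decision node thus copies the decision, so other nodes can depend on the action. Conditions such as "$b=1$ or $c=1$" are computed by deterministic observed nodes. As in the cascade model of Yu et al., known conditional probabilities do not count as parameters.

## 3. Influence Diagram Bandits with Two Kinds of Feedback

The vector $\theta$ is drawn from a known prior. In each of $n$ rounds, the agent takes an action $a_t$ and the chance nodes are drawn afresh. Let $a^*(\theta)$ be an optimal action, with ties broken by a fixed order, and let
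$$\Delta_a(\theta)=r(a^*(\theta),\theta)-r(a,\theta).$$
The Bayes regret is $\mathbb E\sum_{t\le n}\Delta_{a_t}(\theta)$.

Thompson sampling draws $\theta'$ from the exact posterior and plays $a^*(\theta')$. We compare three quantities:

- $R(n)$ is the Bayes regret of $\mathtt{idTS}$, which sees the observed nodes.
- $R_{\rm full}(n)$ is the Bayes regret of $\mathtt{idTSfull}$, which sees all nodes.
- $R_{\rm opt}(n)$ is the infimum of the Bayes regret over policies that see all nodes.

Clearly $R_{\rm opt}(n)\le R(n)$.

## 4. Regret Bounds

We first recall the two assumptions of Yu et al. Our upper bounds need neither of them. Let $o_i(a,\theta)$ be the probability that a round yields a sample of $\theta_i$ which the agent observes or can infer exactly.

**Assumption 1.** Each parameter has a direction, common to all $a$ and $\theta$, in which $r(a,\theta)$ is weakly monotone.

**Assumption 2.** For all $a,\theta,\theta'$,
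$$|r(a,\theta)-r(a,\theta')|\le C\sum_i o_i(a,\theta')\,|\theta_i-\theta'_i|.$$

Let $\ell=\log(3Dn)$. All constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

**Theorem 1 (independent Beta priors).**

*(a) If the parameters have independent Beta priors, then*
$$R_{\rm full}(n)=O\big(D\ell\,(nR_{\rm opt}(n))^{1/3}+D^4\ell^2\big).$$

*(b) Let $n\ge2$ and $L,\kappa\ge1$ be integers with $L\kappa\le n$. There is a diagram with one latent node and $2^{L+1}$ actions that satisfies Assumptions 1 and 2 with $C=1$, and has*
$$R(n)\le \frac{L\kappa^{3/2}}{n}(3+\log n),\qquad R_{\rm full}(n)=\Omega(L\sqrt\kappa).$$
*Its $L+1$ parameters are independent. One is uniform and the others are $\mathrm{Beta}(\kappa,\kappa)$.*

With $L=1$, part (b) matches part (a) up to logarithmic factors. With $L=n$ and $\kappa=1$, all priors are uniform, and revealing one node raises the regret from $O(\log n)$ to $\Omega(n)$.

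**Theorem 2 (independent priors).**

*(a) If the parameters are independent, then*
$$R_{\rm full}(n)=O\big(D^2\ell\,(An^2R(n))^{1/5}+D^4\ell^2\big).$$

*(b) Let $n\ge256$ and $k\ge0$ be integers, and let $n^{1/4}\le S\le n^{1/2}$. There is a diagram with an observed reward, $k+4$ independent parameters and $A=2^{k+2}$ actions such that*
$$An^2R(n)\le S^5,\qquad R_{\rm full}(n)\ge S/1100.$$

Thus four actions allow $R(n)\le1$ together with $R_{\rm full}(n)=\Omega(n^{2/5})$. With $O(\log n)$ parameters, we can have $R(n)\le1$ and $R_{\rm full}(n)=\Omega(\sqrt n)$.

**Theorem 3 (arbitrary priors).**

*(a) For every prior, $R_{\rm full}(n)=O(D\ell\sqrt n)$.*

*(b) Let $K\ge1$ be an integer, let $M\ge2$ be a power of two, and let $n\ge M$. There are a prior and a diagram with one latent node, $2M^K$ actions and $K(M+\log_2M)+1$ parameters such that Assumptions 1 and 2 hold with $C=1/K$, and*
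$$R(n)\le\sqrt{M/n},\qquad R_{\rm full}(n)\ge\sqrt{Mn}/100.$$

The upper bounds are proved in Appendix B. The examples are defined in Section 6 and analyzed in Appendices A and C.

**Corollary 4.** *Fix $D_0\ge4$ and $\lambda\in[0,1/2]$. Among instances with $A,D\le D_0$ and $R(n)\le n^\lambda$, the supremum of $R_{\rm full}(n)$ has the following order, up to logarithmic factors and constants that depend on $D_0$.*

| Prior | Worst-case $R_{\rm full}(n)$ | At $\lambda=0$ |
|---|---|---|
| Independent Beta | $n^{(1+\lambda)/3}$ | $n^{1/3}$ |
| Independent | $n^{(2+\lambda)/5}$ | $n^{2/5}$ |
| Arbitrary | $n^{1/2}$ | $n^{1/2}$ |

The upper bounds are the three parts (a). For the lower bounds, let $n$ be large and take

- $L=1$ and $\kappa=\lfloor(n^{1+\lambda}/(3+\log n))^{2/3}\rfloor$ in Theorem 1;
- $k=0$ and $S=n^{(2+\lambda)/5}$ in Theorem 2;
- $K=1$ and $M=2$ in Theorem 3.

We end with a comparison to Theorem 1 of Yu et al. It states the bound $O(C\sqrt{D\,O_{\max}n}\log n)$, where $O_{\max}$ is the largest expected number of observed samples in a round. In the fully observed diagram of Theorem 3(b), we have $O_{\max}\le K(1+\log_2M)+1$. Their bound becomes $O(\sqrt{Mn\log M}\log n)$. It therefore cannot be improved beyond logarithmic factors, even on instances where hiding one node reduces the regret to at most $1$.

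## 5. Related Work

More information cannot hurt an optimal decision maker (Blackwell, 1953). For Thompson sampling, the worst-case bounds of Russo and Van Roy (2016) improve with richer feedback, but they do not compare regrets on a given instance. We know of no earlier published matching bounds for such a comparison.

Thompson sampling is known to neglect informative actions that it believes to be suboptimal. Russo and Van Roy (2018) show this with a revealing action, and Lattimore and Szepesvári (2019, Appendix G) obtain linear regret in partial monitoring. Our examples build on that idea. We add a latent node that keeps the revealing action plausibly optimal, so that Thompson sampling itself becomes the better policy.

For independent arms, Sellke and Valiant (2026) prove that Thompson sampling makes at most twice as many expected mistakes as any policy. Theorem 1(a) also compares it with every policy, but concerns regret and actions that share parameters. Sellke (2023) exhibits a different failure of monotonicity: in linear bandits, more data can destroy the incentive compatibility of Thompson sampling.

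Our proofs exchange the true and sampled parameters as in Russo and Van Roy (2014), and count samples as in Yu et al. (2020). Bounding the sum of squared one-step regrets is an idea of Russo and Van Roy (2016). Theorem 3(b) uses the bandit lower bound of Auer et al. (2002).

## 6. Examples

Every action below contains a *probe* bit $c$, and $c=1$ produces extra observations. The optimal value of $c$ is determined by a parameter $g$, which is sampled in each round at a latent root $G$. The probe affects the reward only in rare *bonus rounds*, marked by an observed flag $B\sim\mathrm{Ber}(\gamma)$. As long as $\mathtt{idTS}$ has no data on $g$, it probes with probability $1/2$. In contrast, $\mathtt{idTSfull}$ learns $g$ quickly, and with constant probability it never probes.

### 6.1. Beta Priors

Let $\epsilon=\kappa/n$ and $\gamma=n^{-3}$. The independent parameters are $\mu_1,\dots,\mu_L\sim\mathrm{Beta}(\kappa,\kappa)$ and a uniform $g$. An action is $(b_1,\dots,b_L,c)\in\{0,1\}^{L+1}$. Only $G$ is latent.

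- Nodes with known means encode an index $I\in\{0,\dots,L\}$, independent of $B$, with $\mathbb P(I=l)=\epsilon$ for each $l\ge1$.
- Node $W_l$ is $\mathrm{Ber}(\mu_l)$ if $I=l$ or $c=1$, and is $0$ otherwise.
- If $B=0$ and $I=0$, the reward node is $0$. If $B=0$ and $I\ge1$, it is $W_I$ when $b_I=1$ and a fair coin when $b_I=0$.
- If $B=1$, the reward node is $G$ when $c=1$ and a fair coin when $c=0$.

Hence
$$r(a,\theta)=(1-\gamma)\epsilon\sum_{l=1}^L\Big(b_l\mu_l+\frac{1-b_l}2\Big)+\gamma\Big(cg+\frac{1-c}2\Big).\tag{1}$$

### 6.2. Independent Priors

This example adds a second effect. Partial feedback pools a rare dangerous state with common harmless ones, and this keeps $\mathtt{idTS}$ from taking the risk.

Let $w=1/S$, $\eta=S^2/(8n)$ and $\gamma=1/(4An^4)$. The independent parameters are

- $\mu$, uniform on $\{1/2,\,1/2-w\}$;
- $u\in\{0,1\}$, with $\mathbb P(u=1)=\eta$;
- fair bits $v$ and $g$, and a uniform key $j\in\{0,1\}^k$.

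An action is $(b,c,y)\in\{0,1\}\times\{0,1\}\times\{0,1\}^k$. The latent roots $V,G,J_1,\dots,J_k$ have means $v,g,j_1,\dots,j_k$, and so equal them. There are two more latent nodes:

- $U$ is $\mathrm{Ber}(u)$ if $c=1$ or $B=1$, and is $0$ otherwise.
- $W$ is $\mathrm{Ber}(\mu)$ if $b=1$, $c=1$ or $B=1$, and is $0$ otherwise.

The agent observes $B$, a fair coin $F$, an *alarm* $cV(1-U)$, a *display* $c(1-F)W$, and the following reward node.

- If $B=0$, the reward is $W$ when $F=b=V=1$ and $y=J$. Otherwise it is a fresh fair coin.
- If $B=1$, the reward is $0$ unless $c=G$ and $y=J$. In that case it is $UW$ when $b=1$, and $\mathrm{Ber}((1-w)/2)$ when $b=0$.

Hence
$$r(a,\theta)=\frac{1-\gamma}2\Big[1-bv\,\mathbf 1\{y=j\}\big(\tfrac12-\mu\big)\Big]+\gamma\,\mathbf 1\{c=g,\,y=j\}\Big[bu\mu+(1-b)\frac{1-w}2\Big].\tag{2}$$

### 6.3. Dependent Priors

Let $w=\frac14\sqrt{M/n}$ and $\gamma=w/n$. There are $K$ groups of $M$ items. Independently in each group $l$, a uniform item $j_l$ has mean $1/2+w$ and the others have mean $1/2$. The parameters are these means $\mu_{l,i}$, the $K\log_2M$ binary digits of $j_1,\dots,j_K$, and an independent fair bit $g$.

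An action specifies $c$ and one item $i_l$ in each group. The agent observes a sample of each chosen item. If $c=1$, it also observes a sample of each digit. If $c=0$, the digit nodes are $0$.

If $B=0$, the reward is the average of the $K$ item samples. If $B=1$, the reward is $X/K$, where the observed node $X$ is $G$ when $c=1$ and a fair coin when $c=0$. We set $X=0$ when $B=0$. Hence
$$r(a,\theta)=\frac{1-\gamma}K\sum_{l=1}^K\mu_{l,i_l}+\frac\gamma K\Big(cg+\frac{1-c}2\Big).\tag{3}$$

## 7. Conclusions

The reward of $\mathtt{idTSfull}$ is not an upper bound on that of $\mathtt{idTS}$, even under uniform priors and Assumptions 1 and 2. With independent Beta priors and a diagram of bounded size, a benchmark regret $R_{\rm full}$ above the polylogarithmic range certifies that $R$ is at least $R_{\rm full}^3/n$, up to logarithmic factors. In general it certifies no more.

Our examples are tuned to the horizon and contain nearly tied actions. They do not show that the benchmark is misleading in the particular experiments of Yu et al. Also, the example of Section 6.2 does not satisfy Assumption 1. For general independent priors under both assumptions with $C=1$, our results place the exponent at $\lambda=0$ between $1/3$ and $2/5$, and we leave its value open.

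## Appendix A. Discussion of Assumptions

The rewards (1) and (3) are affine in $\theta$ with nonnegative coefficients, so Assumption 1 holds.

In (1), the coefficient of $\mu_l$ is at most $\epsilon$, and a sample of $\mu_l$ is observed with probability at least $\epsilon$. The coefficient of $g$ is $\gamma c$, which is the probability that the reward node reveals $G$. So Assumption 2 holds with $C=1$.

In (3), a chosen item has coefficient at most $1/K$ and is always observed. The coefficient of $g$ is $\gamma c/K$, and $G$ is revealed with probability $\gamma c$. All other coefficients vanish. So Assumption 2 holds with $C=1/K$.

Both assumptions remain true when $G$ is observed.

## Appendix B. Proofs for the Upper Bounds

Let $\mathsf H^2(P,Q)=\sum_z(\sqrt{P(z)}-\sqrt{Q(z)})^2$. We write $h(x,y)$ and $\mathrm{kl}(x,y)$ for $\mathsf H$ and the KL divergence between $\mathrm{Ber}(x)$ and $\mathrm{Ber}(y)$. We use the standard inequalities $\mathrm{TV}\le\mathsf H$ and $\mathsf H^2\le\mathrm{KL}$.

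Given $\theta$, let $Y_{i,s}\sim\mathrm{Ber}(\theta_i)$ be independent, and let the $s$-th use of parameter $i$ return $Y_{i,s}$. All other randomness, denoted by $\omega$, is independent of $(\theta,Y)$. Put $\mathcal G_m=\sigma(Y_{i,s}:i\le D,\ s\le m)$.

### B.1. Two Quantities That Decrease with Information

For a $\sigma$-field $\mathcal F$, let $p_a=\mathbb P(a^*(\theta)=a\mid\mathcal F)$ and $\delta_a=\mathbb E[\Delta_a(\theta)\mid\mathcal F]$. Define
$$\rho(\mathcal F)=\sum_ap_a\delta_a,\qquad\phi(\mathcal F)=\min_a\delta_a,\qquad\psi(\mathcal F)=\sum_a\sqrt{p_a\delta_a}.$$
The first is the one-step regret of Thompson sampling given $\mathcal F$. The other two are concave in $(p,\delta)$. By Jensen's inequality, $\mathbb E\phi$ and $\mathbb E\psi$ cannot increase when $\mathcal F$ is refined. We also have
$$\rho\le\psi^2\le A\rho.\tag{4}$$

**Lemma 5.** *For $1\le m\le n$,*
$$\mathbb E\phi(\mathcal G_m)\le R_{\rm opt}(n)/m,\qquad(\mathbb E\psi(\mathcal G_m))^2\le AR(n)/m.$$

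**Proof.** Let $t\le m$. For any policy, both $a_t$ and the history before round $t$ are measurable with respect to $\mathcal G_m\vee\sigma(\omega)$. This field gives the same posterior as $\mathcal G_m$. So $\mathbb E\Delta_{a_t}\ge\mathbb E\phi(\mathcal G_m)$.

If $\mathcal F_t$ is the history of $\mathtt{idTS}$ before round $t$, then monotonicity and (4) give
$$(\mathbb E\psi(\mathcal G_m))^2\le(\mathbb E\psi(\mathcal F_t))^2\le A\,\mathbb E\rho(\mathcal F_t).$$
Sum both inequalities over $t\le m$. **q.e.d.**

### B.2. Changing One Parameter at a Time

Let $\nu_i(a,x)$ be the probability that parameter $i$ is used under action $a$ and parameter vector $x$. Fix $a,\theta,\theta'$. For any $x$, let $x^i$ be $x$ with coordinate $i$ replaced by $\theta'_i$. Put
$$d_i=r(a,\theta)-r(a,\theta^i),\qquad\mathcal E=\sum_j\nu_j(a,\theta')\,h^2(\theta_j,\theta'_j).$$

**Lemma 6.**

*(i) $|r(a,\theta)-r(a,\theta')|\le\sqrt{D\mathcal E}$ and $d_i^2\le4D\mathcal E$.*

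*(ii) $|d_i|\le2\nu_i(a,\theta')|\theta_i-\theta'_i|+2D\mathcal E$.*

*(iii) $|r(a,\theta)-r(a,\theta')-\sum_id_i|\le8D^3\mathcal E$.*

**Proof.** Let $P_x$ be the law of all nodes under $(a,x)$, and order the nodes topologically. Suppose that $x$ and $y$ differ only in coordinate $j$. Summing out the nodes that follow the node of $j$ gives
$$\mathsf H^2(P_x,P_y)=\nu_j(a,x)\,h^2(x_j,y_j),\qquad\mathrm{TV}(P_x,P_y)=\nu_j(a,x)\,|x_j-y_j|.\tag{5}$$
Here $\nu_j$ depends only on the parameters of earlier nodes.

Call $x$ a *hybrid* if $x_j\in\{\theta_j,\theta'_j\}$ for all $j$. Move from $\theta'$ to a hybrid $x$ one coordinate at a time, in reverse topological order. When coordinate $j$ changes, its usage probability is still $\nu_j(a,\theta')$. Therefore
$$\mathsf H(P_x,P_{\theta'})\le\sum_j\sqrt{\nu_j(a,\theta')}\,h(\theta_j,\theta'_j)\le\sqrt{D\mathcal E}.\tag{6}$$
Any two hybrids thus have $\mathsf H^2\le4D\mathcal E$. Since rewards lie in $[0,1]$, (i) follows.

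For any event $E$, the triangle inequality gives $\sqrt{P(E)}\le\sqrt{Q(E)}+\mathsf H(P,Q)$. By (6), $\nu_i(a,\theta)\le2\nu_i(a,\theta')+2D\mathcal E$. Together with (5), this proves (ii).

For (iii), telescope $r(a,\theta)-r(a,\theta')$ by replacing coordinates $1,\dots,D$ in turn. The $i$-th term differs from $d_i$ by $i-1$ mixed differences
$$r(a,x)-r(a,x^i)-r(a,x^j)+r(a,x^{ij}),$$
where $j<i$ and $x$ is a hybrid. Write the probability of an outcome under $P_x$ as $q\,e_ie_j$. Here $e_i$ is the factor contributed by parameter $i$, and equals $1$ if it is unused. Let $e'_i$ be that factor under $\theta'_i$. The outcome contributes at most $q|e_i-e'_i||e_j-e'_j|$ in absolute value. By the AM–GM inequality,
$$|e_i-e'_i||e_j-e'_j|\le\big(\sqrt{e_i}-\sqrt{e'_i}\big)^2(e_j+e'_j)+\big(\sqrt{e_j}-\sqrt{e'_j}\big)^2(e_i+e'_i).$$
Multiply by $q$ and sum over outcomes. The right side becomes the sum of $\mathsf H^2$ over the four edges of the square with corners $x,x^i,x^j,x^{ij}$, which is at most $16D\mathcal E$. There are at most $D^2/2$ mixed differences. **q.e.d.**

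### B.3. Proof for Theorem 3(a)

Let $\mathcal H_t$ be the history of $\mathtt{idTSfull}$ before round $t$. It contains $N_{it}$ samples of parameter $i$, with mean $\hat\theta_{it}$, which we set to $0$ if there are none. Let $\bar N_{it}=\max(N_{it},1)$, and let $\xi_{it}$ indicate that $i$ is used in round $t$. For every integer $m\ge1$,
$$\sum_t\frac{\xi_{it}}{\bar N_{it}}\le2+\log n\le2\ell,\qquad\sum_t\frac{\xi_{it}\mathbf 1\{N_{it}<m\}}{\sqrt{\bar N_{it}}}\le3\sqrt m.\tag{7}$$

Let $\theta'$ be the posterior draw in round $t$. Apply Lemma 6 with $a=a^*(\theta)$, and call the resulting quantities $d_{it}$ and $\mathcal E_t$. Given $\mathcal H_t$, the vectors $\theta$ and $\theta'$ are i.i.d. Exchanging them gives
$$\mathbb E\Delta_{a_t}=\mathbb E\big[r(a^*(\theta),\theta)-r(a^*(\theta),\theta')\big],\qquad\mathbb E[\nu_i(a^*(\theta),\theta')\mid\mathcal H_t]=\mathbb E[\xi_{it}\mid\mathcal H_t].\tag{8}$$

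The mean $\hat p$ of $s$ independent $\mathrm{Ber}(p)$ variables satisfies the Chernoff bound $\mathbb P(s\,\mathrm{kl}(\hat p,p)>x)\le2e^{-x}$. Take $x=2\ell$ and a union bound over $i\le D$ and $s\le n$. Since $(\mathcal H_t,\theta')$ has the law of $(\mathcal H_t,\theta)$, with probability at least $1-1/(Dn)$,
$$h^2(\hat\theta_{it},\theta_i)\le2\ell/\bar N_{it}\quad\text{and}\quad h^2(\hat\theta_{it},\theta'_i)\le2\ell/\bar N_{it}\quad\text{for all }i.\tag{9}$$
The case $N_{it}=0$ is covered by $h^2\le2$.

Under (9), $h^2(\theta_i,\theta'_i)\le8\ell/\bar N_{it}$. In all cases $\mathcal E_t\le2D$. So (7) and (8) give
$$\sum_t\mathbb E\mathcal E_t\le2+16D\ell^2\le18D\ell^2.\tag{10}$$
By (8), Lemma 6(i) and the Cauchy–Schwarz inequality, $R_{\rm full}(n)\le D\ell\sqrt{18n}$. **q.e.d.**

### B.4. Reduction to One Well-Sampled Parameter

Let $\mathcal H_{it}=\mathcal H_t\vee\sigma(\theta_j:j\ne i)$ and $\rho_{it}=\rho(\mathcal H_{it})$. Fix an integer $m\ge1$. Let $\chi_{it}$ indicate that $N_{it}\ge m$ and that these samples include at least $8\ell$ ones and at least $8\ell$ zeros.

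**Lemma 7.** *If the parameters are independent, then:*

*(i) $R_{\rm full}(n)\le\sum_{i,t}\mathbb E[\chi_{it}\rho_{it}]+O(D\sqrt{\ell m}+D^4\ell^2)$.*

*(ii) $\sum_t\mathbb E\rho_{it}^2\le72D^2\ell^2$ for every $i$.*

*(iii) $\mathbb E[\chi_{it}\phi(\mathcal H_{it})]\le R_{\rm opt}(n)/m$ and $\mathbb E[\chi_{it}\psi(\mathcal H_{it})]\le\sqrt{AR(n)/m}$ for all $i,t$.*

**Proof.** Given $(\theta,Y)$, the probability of a fully observed history is a constant times a product of indicators. The $j$-th indicator says that $Y_{j,\cdot}$ begins with the recorded samples of parameter $j$. So the pairs $(\theta_j,Y_{j,\cdot})$ are independent given $\mathcal H_t$.

It follows that $\theta$ and $\theta^i$ are i.i.d. given $\mathcal H_{it}$. Exchanging them gives
$$\rho_{it}=\mathbb E[d_{it}\mid\mathcal H_{it}].\tag{11}$$
Part (ii) now follows from Jensen's inequality, Lemma 6(i) and (10). Moreover, (8), Lemma 6(iii), (10) and (11) give
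$$R_{\rm full}(n)\le\sum_{i,t}\mathbb E\rho_{it}+O(D^4\ell^2).$$

For (i), it remains to bound the terms with $\chi_{it}=0$. Under (9), we always have $|\theta_i-\theta'_i|\le\sqrt{8\ell/\bar N_{it}}$. If there are fewer than $8\ell$ ones, then $\sqrt{\theta_i}$ and $\sqrt{\theta'_i}$ are both at most $\sqrt{8\ell/\bar N_{it}}+\sqrt{2\ell/\bar N_{it}}$. Hence $|\theta_i-\theta'_i|\le18\ell/\bar N_{it}$. The same bound holds if there are fewer than $8\ell$ zeros. So under (9),
$$(1-\chi_{it})|\theta_i-\theta'_i|\le\mathbf 1\{N_{it}<m\}\sqrt{8\ell/\bar N_{it}}+18\ell/\bar N_{it}.$$
Both $\chi_{it}$ and the right side are $\mathcal H_t$-measurable. Combining (11), Lemma 6(ii), (8), (7) and (10) yields
$$\sum_t\mathbb E[(1-\chi_{it})\rho_{it}]\le6\sqrt{8\ell m}+72\ell^2+36D^2\ell^2+2,$$
where the last term covers the failure of (9). Summing over $i$ proves (i).

For (iii), we may assume $m<n$, since otherwise $\chi_{it}=0$. On $\{N_{it}\ge m\}$, adding $\mathcal G_m$ to $\mathcal H_{it}$ does not change the posterior. Indeed, the first $m$ samples of $i$ are already known, and the other pairs $(\theta_j,Y_{j,\cdot})$ are independent of $\theta_i$ given $\mathcal H_t$. Therefore
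$$\mathbb E[\chi_{it}\phi(\mathcal H_{it})]\le\mathbb E\phi(\mathcal H_{it}\vee\mathcal G_m)\le\mathbb E\phi(\mathcal G_m).$$
The same argument applies to $\psi$, and Lemma 5 finishes the proof. **q.e.d.**

### B.5. Proof for Theorem 2(a)

Let $Q=An^2R(n)$. By (4), $\rho\le\psi^{2/3}\rho^{2/3}$. Hölder's inequality and Lemma 7(ii)–(iii) give
$$\sum_t\mathbb E[\chi_{it}\rho_{it}]\le\Big(\sum_t\mathbb E[\chi_{it}\psi(\mathcal H_{it})]\Big)^{2/3}\Big(\sum_t\mathbb E\rho_{it}^2\Big)^{1/3}\le\Big(\frac{72D^2\ell^2Q}m\Big)^{1/3}.$$
Insert this in Lemma 7(i), with $m=\max(1,\lceil Q^{2/5}\rceil)$. Then $(Q/m)^{1/3}\le Q^{1/5}$ and $\sqrt m\le1+Q^{1/5}$, which gives the claim. **q.e.d.**

### B.6. Proof for Theorem 1(a)

Let $X\sim\mathrm{Beta}(\alpha,\beta)$ have density $f$, and put $s=\alpha+\beta$ and $p=\alpha/s$. We use the classical identity
$$T(x):=\mathbb E[(X-p)\mathbf 1\{X>x\}]=\frac{x(1-x)f(x)}s=T(p)\,e^{-s\,\mathrm{kl}(p,x)}.\tag{12}$$
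For the first equality, both sides have derivative $(p-x)f(x)$ and vanish as $x\to1$. The second follows from the formula for $f$.

**Lemma 8.** *Suppose that, given $\mathcal F$, all parameters are known except one, which is $\mathrm{Beta}(\alpha,\beta)$ with $\alpha,\beta\ge8\ell$. Then $\rho(\mathcal F)\le14\ell\,\phi(\mathcal F)+2e^{-\ell}$.*

**Proof.** We first show that
$$T(x)\le14\ell\,\mathbb E(X-x)^++e^{-\ell}\qquad\text{for }x\ge p.\tag{13}$$
If $s\,\mathrm{kl}(p,x)\ge\ell$, this follows from (12). Assume the contrary. Since
$$\mathrm{kl}(p,x)=\int_p^x\frac{z-p}{z(1-z)}\,dz,$$
we have $s\,\mathrm{kl}(p,\frac{1+p}2)\ge s(1-p)/8=\beta/8\ge\ell$. Hence $x\le(1+p)/2$.

Let $\tau=1/(5\ell)\le1/5$. For $z\in[p,x]$, put $\tilde z=z+\tau(z-p)$. Then $\tilde z\ge z$ and $1-\tilde z\ge(1-\tau)(1-z)$. A change of variables in the integral gives
$$\mathrm{kl}(p,\tilde x)\le\frac{(1+\tau)^2}{1-\tau}\,\mathrm{kl}(p,x)\le(1+4\tau)\,\mathrm{kl}(p,x).$$
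By (12), $T(\tilde x)\ge e^{-4/5}T(x)$. On $\{X>\tilde x\}$, we have $X-x\ge\frac\tau{1+\tau}(X-p)$. Hence
$$\mathbb E(X-x)^+\ge\frac{T(\tilde x)}{1+5\ell}\ge\frac{T(x)}{14\ell},$$
which proves (13).

Now let $\Phi$ be the optimal reward as a function of the unknown parameter. It is convex and piecewise affine, with slopes in $[-1,1]$. Every action's reward is affine, and almost surely the optimal action has slope $\Phi'(X)$. Thus
$$\rho=\mathbb E[\Phi'(X)(X-p)],\qquad\phi=\mathbb E\Phi(X)-\Phi(p).$$
Both expressions are linear in $\Phi$ and vanish on affine functions. Up to an affine function, $\Phi(z)$ is a nonnegative combination of hinges $(z-x)^+$ with $x\ge p$ and $(x-z)^+$ with $x<p$. The weights sum to at most $2$.

For a hinge of the first kind, the two expressions are $T(x)$ and $\mathbb E(X-x)^+$, so (13) applies. For the second kind, apply (13) to $1-X$. Summing over the hinges proves the lemma. **q.e.d.**

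With independent Beta priors, Lemma 8 applies to $\mathcal H_{it}$ whenever $\chi_{it}=1$. Since $2e^{-\ell}\le1/n$, Lemma 7(iii) gives
$$\sum_t\mathbb E[\chi_{it}\rho_{it}]\le14\ell\,nR_{\rm opt}(n)/m+1.$$
Insert this in Lemma 7(i), with $m=\max(1,\lceil(nR_{\rm opt}(n))^{2/3}\rceil)$. This proves Theorem 1(a). **q.e.d.**

## Appendix C. Proofs for the Examples

### C.1. Proof for Theorem 1(b)

Under both algorithms, the posterior is a product of Beta distributions. By (1), both play $b_l=\mathbf 1\{\mu'_l>1/2\}$ and $c=\mathbf 1\{g'>1/2\}$. Use separate randomness to draw each coordinate. Then the sequence $(c_t,I_t,B_t)_t$ is independent of the $\mu_l$ and their sample sequences. It determines the number $N_{lt}$ of samples of $\mu_l$ before round $t$.

Condition on this sequence. Given the posterior of $\mu_l$, the expected regret from $b_l$ is $(1-\gamma)\epsilon\,T(1/2)$, with $T$ as in (12). The posterior density at $1/2$ averages to the prior density at $1/2$, which is
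$$f_0=2\kappa\binom{2\kappa}\kappa4^{-\kappa}\in[\sqrt\kappa,\,2\sqrt\kappa].$$
So the conditional expected regret from $b_l$ in round $t$ is exactly
$$\frac{(1-\gamma)\,\epsilon f_0}{4(2\kappa+N_{lt})}.\tag{14}$$

**Latent feedback.** A bonus round occurs with probability at most $n\gamma$, and the bit $c$ costs at most $\gamma$ per round. Given that there is no bonus round, the $c_t$ are independent fair coins. Then $N_{lt}$ dominates $\mathrm{Bin}(t-1,1/2)$, so $\mathbb E[1/(1+N_{lt})]\le2/t$. By (14),
$$R(n)\le L\epsilon\sqrt\kappa\,(1+\log n)+2n^2\gamma\le\frac{L\kappa^{3/2}}n(3+\log n).$$

**Full feedback.** Let $s_t\le t-1$ be the number of ones among the first $t-1$ values of $G$. Given these values, the probability of probing in round $t$ is
$$q_t=\mathbb P\big(\mathrm{Beta}(s_t+1,t-s_t)>\tfrac12\big)=\mathbb P\big(\mathrm{Bin}(t,\tfrac12)\le s_t\big)<1.$$
On $\{g<1/2\}$, the strong law of large numbers and Hoeffding's inequality give $\sum_tq_t<\infty$ almost surely. So the probability of never probing, $p_0=\mathbb E\prod_{t\ge1}(1-q_t)$, is a positive absolute constant.

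Given that the algorithm never probes, $N_{lt}\sim\mathrm{Bin}(t-1,\epsilon)$ has mean at most $\kappa$. By (14), Jensen's inequality and $1-\gamma\ge1/2$,
$$R_{\rm full}(n)\ge p_0\,\frac{nL\epsilon f_0}{24\kappa}\ge\frac{p_0}{24}L\sqrt\kappa.$$
**q.e.d.**

### C.2. Proof for Theorem 2(b)

The action $(u\mathbf 1\{\mu=1/2\},\,g,\,j)$ maximizes the first term of (2) and uniquely maximizes the second. So it is $a^*(\theta)$.

Call $\theta$ *dangerous* if $v=1$ and $\mu=1/2-w$. This has prior probability $1/4$. Call a round a *loss* if $\theta$ is dangerous, $b=1$ and $y=j$. A loss has regret between $(1-\gamma)w/2$ and $w/2+\gamma$. Any other round has regret at most $\gamma$.

When counting losses, we condition on the absence of bonus rounds, which has probability at least $1-n\gamma$. The flags are observed and independent of $\theta$. So the conditioned process is Thompson sampling in the diagram with $B\equiv0$, with the same map $a^*$.

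**Latent feedback.** The likelihood does not involve $g$, so each $c_t$ is a fresh fair coin. Rounds with $c=1$ and $F=0$ display a sample of $\mu$. Let $\Lambda_t$ be the likelihood ratio of $\mathrm{Ber}(1/2)$ to $\mathrm{Ber}(1/2-w)$ for the samples displayed before round $t$.

An alarm proves that $u=0$, and no loss occurs after it. Consider a history without an alarm, and fix a key $y$. In the following three sets of states, no alarm can sound, and the rewards are fair coins independent of the other current observations. Their likelihoods are therefore as shown, up to a common factor.

| States | Prior mass | Likelihood |
|---|---|---|
| $u=1,\ \mu=1/2,\ j=y$ | $\eta\,2^{-k-1}$ | $\Lambda_t$ |
| $v=0,\ \mu=1/2$ | $1/4$ | $\Lambda_t$ |
| $v=0,\ \mu=1/2-w$ | $1/4$ | $1$ |

The algorithm plays $b=1$ with key $y$ exactly when its draw lies in the first set. The last two sets are disjoint, so they bound the normalizing constant from below. Thus the conditional probability of a loss is at most
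$$\frac{\eta\,2^{-k-1}\Lambda_t}{(1+\Lambda_t)/4}\le\eta\,2^{-k}\sqrt{\Lambda_t}.\tag{15}$$

Fix a dangerous $\theta$. If $u=0$, the first probe sounds the alarm. Its expected time is $2$, and $\Lambda_t=1$ up to and including that round. So the expected number of losses is at most $2\eta\,2^{-k}$.

If $u=1$, each round displays a $\mathrm{Ber}(1/2-w)$ sample with probability $1/4$. That sample multiplies $\sqrt{\Lambda_t}$ by a factor of mean
$$1-\tfrac12h^2\big(\tfrac12,\tfrac12-w\big)\le1-w^2/2.$$
So $\mathbb E\sqrt{\Lambda_t}\le(1-w^2/8)^{t-1}$. By (15), the expected number of losses is at most $8\eta\,2^{-k}/w^2$.

Average over $\theta$, and add the cost of the bonus terms and bonus rounds:
$$R(n)\le\frac w8\,2^{-k}\Big(2\eta+\frac{8\eta^2}{w^2}\Big)+2n^2\gamma=\frac1A\Big(\frac S{8n}+\frac{S^5}{16n^2}+\frac1{2n^2}\Big).$$
Since $S^4\ge n$, this is at most $S^5/(An^2)$.

**Full feedback.** Condition also on $\{g=0,\ v=1,\ c_1=0\}$. This event has probability $1/8$ and is independent of $\mu$. The first round reveals $g$, $v$ and $j$. So $c_t=0$ and $y_t=j$ for all $t\ge2$. The parameter $u$ is never used, and $\mu$ is used only when $b_t=1$. That happens with conditional probability $\eta\pi_t$, where $\pi_t$ is the posterior probability of $\mu=1/2$.

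Fix $t\ge2$. Let $Q_+$ and $Q_-$ be the conditional laws of the history before round $t$ when $\mu=1/2$ and $\mu=1/2-w$, respectively. The history determines the event above, so $\pi_t=Q_+/(Q_++Q_-)$. The expected number of samples of $\mu$ is at most $\eta n$. By the chain rule,
$$\mathrm{KL}(Q_-,Q_+)\le\eta n\,\mathrm{kl}\big(\tfrac12-w,\tfrac12\big)\le4\eta nw^2=\tfrac12.$$
Pinsker's inequality gives $\mathrm{TV}(Q_-,Q_+)\le1/2$. Summing over histories,
$$\mathbb E_{Q_-}\pi_t=\sum\frac{Q_+Q_-}{Q_++Q_-}\ge\frac12\sum\min(Q_+,Q_-)\ge\frac14.$$
So, given only the absence of bonus rounds, each round $t\ge2$ is a loss with probability at least $\frac18\cdot\frac12\cdot\frac\eta4$. For $n\ge256$, we obtain
$$R_{\rm full}(n)\ge(1-n\gamma)(1-\gamma)\,\frac w2\cdot\frac{(n-1)\eta}{64}\ge\frac S{1100}.$$
**q.e.d.**

### C.3. Proof for Theorem 3(b)

**Latent feedback.** Before its first probe, $\mathtt{idTS}$ learns nothing about $g$. So the first probe has expected time $2$. It reveals every $j_l$, and all later item choices are optimal. By (3),
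$$R(n)\le2w+n\gamma=3w\le\sqrt{M/n}.$$

**Full feedback.** With probability $1/4$, independently of the item means, $g=0$ and $c_1=0$. Then $\mathtt{idTSfull}$ never probes, and it faces $K$ independent $M$-armed bandits.

We use the following bound from the proof of Theorem 5.1 of Auer et al. (2002). Let $2\le M\le n$. Suppose that one uniformly chosen Bernoulli arm has mean $\frac12+\frac14\sqrt{M/n}$ and the other $M-1$ arms have mean $\frac12$. Then every policy has $n$-step Bayes regret at least $\sqrt{Mn}/20$.

Apply this to each group. Since $\gamma\le1/8$,
$$R_{\rm full}(n)\ge\frac{1-\gamma}4\cdot\frac{\sqrt{Mn}}{20}\ge\frac{\sqrt{Mn}}{100}.$$
**q.e.d.**
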